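# A Short Proof of the Facet Theorem for Hub Location in a Star–Star Network

Claude

*Autonomous unpublished manuscript*

**We consider two formulations of the uncapacitated hub location problem in a star–star network with nonnegative traffic. Labbé and Yaman showed that, after the hub variables are eliminated, the constraints of both formulations define facets, except that among the aggregated traffic constraints exactly the ordering inequalities do so. We give a short, self-contained proof. After one change of variables, the integer hull contains the product of a simplex and an orthant, and all these facets are read off from that product.**

**Keywords:** hub location; star–star network; facets; ordering inequalities

## 1. INTRODUCTION

Let $I$ be a set of $n\ge 3$ terminals. In a star–star network, some terminals serve as hubs and are linked to a central node, and every other terminal is assigned to one hub. Terminals $i$ and $m$ exchange $T_{\{i,m\}}\ge 0$ units of traffic. This traffic uses the link between hub $j$ and the central node when exactly one of $i$ and $m$ is served by $j$. One seeks a design of least location, assignment and routing cost.

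Labbé and Yaman [5] give two mixed integer formulations of this problem. Their main polyhedral result, which we call the *facet theorem*, determines which constraints of the formulations define facets. It consists of Corollaries 2, 4 and 5 and Theorems 4 and 5 of Ref. [5].

Their proof, the only one of the whole result that we know, treats each family of constraints separately. The assignment facets are taken from Ref. [4] and transferred by projection theorems proved in an appendix. The traffic constraints of the first formulation are handled by determining the coefficients of an arbitrary equation of the face. For the second formulation, $n^2$ affinely independent points are listed in five families, using a large constant.

Some general results bear on parts of the theorem. Padberg [7] shows that maximal cliques give facets of stable set polytopes, and the assignment constraints are clique inequalities. Atamtürk and Narayanan [1, Proposition 3] relate homogeneous facets of the convexified epigraph of a set function to the extreme points of an associated polyhedron. For submodular functions, Edmonds [2] describes these points by orderings. Together, these two results explain the ordering inequalities for one hub taken in isolation. Kuroki and Matsui [3] use the linearization of the first formulation in an approximation algorithm for fixed hubs.

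In this note, we obtain the dimensions and all the facets in the theorem, for both formulations, from a single change of variables. None of the results above is used, but two ideas are borrowed. Writing a sorted vector in terms of its initial segments is the device behind the greedy algorithm [2] and the Lovász extension [6], and the initial segments for one hub form one of the five families of points in Ref. [5]. The sorting step in our converse comes from the separation procedure of Ref. [5]. What we add is that one ordering, applied to all hubs at once, yields a product of a simplex and an orthant that lies in the integer hull and has constraints from every family among its facets.

Section 2 recalls the formulations, and Section 3 contains the proof.

## 2. FORMULATIONS

Let $A$ be the set of ordered pairs of distinct nodes of $I$, and let $K_j$ be the set of pairs in $A$ that do not contain $j$. For $(i,j)\in A$, the binary variable $x_{ij}$ equals 1 when $i$ is assigned to $j$. A node that is assigned to no other node is a hub. The real variable $u^j_{\{i,m\}}$ accounts for the use of the link of hub $j$ by the pair $\{i,m\}$. The real variable $w_j$ accounts for the traffic on that link between nodes other than $j$. The constraints are

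$$x_{ij}\ge 0 \qquad \forall (i,j)\in A \tag{1}$$

$$x_{ij}+\sum_{k\in I\setminus\{j\}}x_{jk}\le 1 \qquad \forall (i,j)\in A \tag{2}$$

$$u^j_{\{i,m\}}\ge x_{ij}-x_{mj} \qquad \forall j\in I,\ (i,m)\in K_j \tag{3}$$

$$w_j\ge\sum_{(i,m)\in S}T_{\{i,m\}}(x_{ij}-x_{mj}) \qquad \forall j\in I,\ S\subseteq K_j. \tag{4}$$

Constraints (2), (3) and (4) are numbered (9), (10)–(11) and (13) in Ref. [5]. We have omitted pairs $(i,i)$, which contribute nothing to (4). The integer hulls of the two formulations are

$$P_1=\operatorname{conv}\{(x,u): x\in\{0,1\}^A,\ \text{(2) and (3) hold}\},$$

$$P_2=\operatorname{conv}\{(x,w): x\in\{0,1\}^A,\ \text{(2) and (4) hold}\}.$$

Each is the convex hull of finitely many translates of an orthant in the traffic variables, and so is a polyhedron.

We call $(x_{ij})_{i\ne j}$ *column* $j$ of $x$. The left-hand side of (2) contains exactly one variable from each column. Hence **a binary vector with at most one nonzero column satisfies (2)**.

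For an ordering $\sigma$ of $I\setminus\{j\}$, let $S_\sigma=\{(i,m)\in K_j:\sigma(i)<\sigma(m)\}$. An inequality (4) is an *ordering inequality* if it can be written with $S=S_\sigma$ for some $\sigma$. This is a property of the inequality, since pairs with zero traffic may be added to $S$ or removed from it without effect.

## 3. POLYHEDRAL ANALYSIS

The two statements below together form the facet theorem.

**Theorem 1.** *The polyhedra $P_1$ and $P_2$ have full dimension. Inequalities* (1) *and* (2) *define facets of both, inequalities* (3) *define facets of $P_1$, and ordering inequalities define facets of $P_2$.*

**Proof.** Let $P$ be $P_1$ or $P_2$, and number the nodes $1,\dots,n$ in any way. Replace $x$ by the vector $y\in\mathbb R^A$ defined by

$$x_{ij}=\sum_{m\ge i,\ m\ne j}y_{mj}\qquad\forall (i,j)\in A. \tag{5}$$

Thus $y_{ij}$ is $x_{ij}$ minus the next entry of its column, or $x_{ij}$ itself if there is no next entry. Replace the traffic variables by the slacks

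$$s^j_{im}=u^j_{\{i,m\}}-(x_{ij}-x_{mj}),\quad (i,m)\in K_j,\ i<m, \qquad\text{if } P=P_1,$$

$$s_j=w_j-\sum_{(i,m)\in K_j:\ i<m}T_{\{i,m\}}(x_{ij}-x_{mj}) \qquad\text{if } P=P_2.$$

This change of variables is linear and invertible. We claim that, in the new variables, $P$ contains

$$Q=\Big\{(y,s):\ y\ge 0,\quad \sum_{(i,j)\in A}y_{ij}\le 1,\quad s\ge 0\Big\}.$$

By convexity, it suffices to check the points where $s\ge0$ and $y$ is zero or a unit vector. There, by (5), $x$ is binary with at most one nonzero column, so (2) holds. Also, every column of $x$ is nonincreasing, so $x_{ij}-x_{mj}$ is nonnegative for $i<m$ and nonpositive for $i>m$. The quantity subtracted in each slack is therefore the largest right-hand side in (3) or (4) for that traffic variable. So $s\ge0$ implies all the traffic constraints, and the claim holds.

The set $Q$ is the product of a standard simplex and an orthant. It has full dimension, and each of its listed inequalities defines one of its facets. Since $Q\subseteq P$, the polyhedron $P$ has full dimension, and any of these inequalities that is valid for $P$ defines a facet of $P$.

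Every inequality in the statement is valid, and it is one of the inequalities of $Q$ for a suitable numbering:

1. If $i$ is numbered last, then $y_{ij}\ge 0$ is inequality (1).
2. If $j$ is numbered first and $i$ second, then $\sum y\le 1$ is inequality (2). Indeed, by (5), $\sum y$ is the sum of the first entries of the columns of $x$, namely $x_{21}+\sum_{k\ne1}x_{1k}$.
3. If $i$ is numbered before $m$, then $s^j_{im}\ge0$ is inequality (3).
4. If the numbering extends $\sigma$, then $s_j\ge0$ is the ordering inequality of $\sigma$. ∎

It remains to exclude the other inequalities (4).

**Theorem 2.** *If inequality* (4) *for $j\in I$ and $S\subseteq K_j$ defines a facet of $P_2$, then it is an ordering inequality. More precisely, $S$ differs from some $S_\sigma$ only in pairs with zero traffic.*

**Proof.** On the hyperplane of the facet, $w_j$ is a linear function of the other variables. The projection of the facet onto those variables thus has nonempty interior. So the facet contains a point $(x,w)$ for which the entries of column $j$ are distinct. Let $\sigma$ sort them in decreasing order.

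This point satisfies (4) for $S_\sigma$, and it satisfies (4) for $S$ with equality. Subtracting gives

$$0\ \ge \sum_{(i,m)\in S_\sigma\triangle S}T_{\{i,m\}}\,|x_{ij}-x_{mj}|,$$

where $\triangle$ denotes symmetric difference. Here we used that $x_{ij}-x_{mj}$ is positive on $S_\sigma$ and negative on $K_j\setminus S_\sigma$. Hence $T_{\{i,m\}}=0$ for every $(i,m)\in S_\sigma\triangle S$, and the two sets give the same inequality. ∎

In particular, when all pairs in $K_j$ have positive traffic, inequality (4) defines a facet exactly when the set $S$ itself equals some $S_\sigma$.
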